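# InsulATE: Exactly Orthogonal Estimation and Private Confidence Intervals for Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of the average treatment effect (ATE) accept any machine learning model. Neyman orthogonality keeps that model out of the estimator's mean, but the model still shapes the estimator's distribution and can leak its training data through it. We ask whether the model can be removed from the *distribution*, exactly and in finite samples, and at what price. Suppose that $n$ conditionally unbiased scores are bounded by $B$ and that their squares sum to at most $Q$. We present InsulATE, a randomized replacement for their sum whose law depends only on the unit-level effects, whichever learner produced the scores. It exceeds the variance bound of the ordinary sum by $O((BQ)^{2/3})$, and we prove a matching lower bound. For $Q$ proportional to $n$, the relative price is thus of order $n^{-1/3}$. In trials with confidential assignments, this gives differentially private confidence intervals from non-private, arbitrarily unstable learners. The intervals have finite-sample coverage and the asymptotic length of the non-private interval. We also show that the guarantee is unattainable with public assignments.

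## 1 Introduction

Machine learning makes estimates of the *average treatment effect (ATE)* more precise, both by predicting outcomes and by steering treatment allocation. The usual vehicle is the augmented inverse probability weighted (AIPW) estimator (Robins et al., 1994). It is *Neyman-orthogonal*: errors of the learner have no first-order effect on its mean, and in a randomized trial they have none at all.

Orthogonality is also attractive for *differential privacy (DP)*. In their PrivATE framework for private confidence intervals (CIs), Schröder et al. (2025, Lemma 4.2) argue that it makes the learner negligible for privatization, so that only the final averages need noise.

This argument cannot hold for every learner. Consider a trial with fair coins $A_i$ in which one record decides whether an accurate learner adds $n^{-1/4}$ to all its predictions. That record moves the AIPW estimate by $2n^{-5/4}|\sum_i(2A_i-1)|$, typically of order $n^{-3/4}$. Noise of order $\mathrm{polylog}(n)/n$ does not hide this from someone who knows the other records. Even with confidential assignments, the learner affects the variance, the skewness and all higher moments of the estimate.

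This raises our question: *can an estimator keep the precision that a learner provides while its entire distribution is free of that learner?* We call this property *exact orthogonality*.

Two obvious approaches fall short. Randomly rounding each score to the ends of its range is exactly orthogonal, but discards the precision. Adding Gaussian noise until the variance reaches a fixed level keeps the precision, but leaves the skewness. Normal approximation controls the remaining dependence only up to errors of order $n^{-1/2}$ or larger, whereas DP calls for $\delta\ll1/n$.

We show that the answer is yes, and we determine the price up to a constant factor.

**Main contributions:** (1) We construct an exactly orthogonal estimator with variance overhead at most $37(BQ)^{2/3}$, and prove that every such estimator has overhead at least $0.4(BQ)^{2/3}$. (2) We derive private CIs for trials in which the learner is never privatized and only one number, a bound on its risk, is. (3) We prove that confidential assignments are necessary for our privacy theorem, and give a conditional extension to observational data.

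## 2 Related work

Three lines of work are relevant: (i) private ATE estimation, (ii) privacy for approximation algorithms, and (iii) martingale limit theory and exact inference.

**Private ATE estimation:** Apart from PrivATE, methods limit how much one record can change the fitted models. Lee et al. (2019) privatize the propensity model. Zhou et al. (2026) privatize the updates of an adaptive design. Lebeda et al. (2025) average non-private models over many folds. We place no limit on how much a record changes the model.

**Privacy for approximation algorithms:** Tětek (2022) and Blocki et al. (2022) privatize a randomized approximation by adding noise of the order of its error divided by $\varepsilon$. Asking that the law of an approximation depend only on its target is the *functional privacy* of Feigenbaum et al. (2006). Exact orthogonality is a version of that notion, and rounding unbiased estimates to coin flips is the device of Indyk and Woodruff (2006). Treating a confidential random design as part of a privacy mechanism is also an existing idea; see Bonnéry and Jamme (2025) for surveys.

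**Martingales and exact inference:** The product $\prod_j(1+\mathrm i\omega\Gamma_j)$ behind both of our bounds comes from McLeish's (1974) proof of the martingale central limit theorem. Signed kernels are used for approximate reductions between statistical models by Lou et al. (2024). Our step is to turn McLeish's product into a genuine probability kernel at optimal cost. Non-private finite-sample intervals of efficient length for a bounded mean are known (Romano and Wolf, 2000; Martinez-Taboada and Ramdas, 2026), including ones with exact coverage (*Leave-One-Out Testing by Betting*). These control coverage, but the law of the interval still depends on the whole score distribution.

**Research gap:** We know of no earlier exactly orthogonal estimator with vanishing relative overhead, and of no lower bound on that overhead.

## 3 Problem formulation

**Notation:** For $\gamma\in\mathbb R^n$, let $\gamma_+=\sum_i\gamma_i$ and let $\|\gamma\|$ be the Euclidean norm. We write $\phi_s$ for the $\mathcal N(0,s^2)$ density, $\Phi$ for the standard normal distribution function, $\mathrm{Lap}_b(t)=e^{-|t|/b}/(2b)$, and $\partial=d/dt$.

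**Setting:** A *cohort* consists of $n$ units $(x_i,y_i(0),y_i(1))$ with potential outcomes in $[0,1]$ and effects $\tau_i=y_i(1)-y_i(0)$. Before unit $i$ is treated, a *learner* supplies predictions $\hat\mu_i(0),\hat\mu_i(1)\in[0,1]$ and probabilities $\hat\pi_i(1)=1-\hat\pi_i(0)\in[\eta,1-\eta]$. These may depend in any way on the covariates and on earlier observations. We then draw $A_i\sim\hat\pi_i$, observe $Y_i=y_i(A_i)$, and form the AIPW score

$$\Gamma_i=\hat\mu_i(1)-\hat\mu_i(0)+(2A_i-1)\frac{Y_i-\hat\mu_i(A_i)}{\hat\pi_i(A_i)}. \tag{1}$$

The score is a difference of two numbers in $[0,1/\hat\pi_i(A_i)]$, so $|\Gamma_i|\le1/\hat\pi_i(A_i)\le B:=1/\eta$. Its conditional mean is $\tau_i$.

**Definition 3.1.** A *score sequence with mean* $\tau\in\mathbb R^n$ is a random vector $\Gamma\in[-B,B]^n$, adapted to a filtration $(\mathcal F_i)$, with $\mathbb E[\Gamma_i\mid\mathcal F_{i-1}]=\tau_i$ for all $i$. Here $\tau$ is deterministic.

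**Objective:** We measure the learner's quality by a *budget* $Q$ and put

$$\mathcal S=\mathcal S(B,Q)=\{\gamma\in[-B,B]^n:\|\gamma\|^2\le Q\}.$$

If $\Gamma\in\mathcal S$ almost surely, then $\operatorname{Var}(\Gamma_+)=\mathbb E\|\Gamma\|^2-\|\tau\|^2\le Q-\|\tau\|^2$. We want to estimate $\tau_+$ with nearly this variance.

### 3.1 Differential privacy

**Definition 3.2** (Dwork and Roth, 2014). Two laws $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A trial is *$(\varepsilon,\delta)$-DP* if its published outputs are $(\varepsilon,\delta)$-indistinguishable on any two cohorts that differ in one unit.

The attacker may know the covariates and both potential outcomes of everyone else. The assignments, however, are internal randomness of the trial. Conventional DP for observed records lets the attacker know these too. Section 5 examines the difference.

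### 3.2 Problem statement

**Definition 3.3.** A *rule* is a Markov kernel $R$ from $\mathcal S$ to $\mathbb R$. It is *exactly orthogonal* if

$$\mathbb E\,R(\cdot\mid\Gamma)=R(\cdot\mid\tau)$$

for every score sequence $\Gamma$ with values in $\mathcal S$ and mean $\tau$. Its *overhead* is

$$\operatorname{ov}(R)=\sup_{\tau\in\mathcal S}\Big\{\int(t-\tau_+)^2R(dt\mid\tau)-(Q-\|\tau\|^2)\Big\}.$$

Rounding each score without bias to $\pm B$ and summing has overhead $nB^2-Q$. Our problem is to find the smallest possible overhead.

## 4 The InsulATE framework

### 4.1 Overview

There are three steps. ① **Removing the learner:** we replace $\Gamma_+$ by a draw from a density that is affine in each score (Theorem 4.2), at optimal cost (Theorem 4.3). ② **Privatizing the estimate and the budget:** we add noise matched to the range of the effects (Theorem 4.4) and choose $Q$ privately (Theorem 4.5). ③ **Constructing CIs:** we invert the explicit law of the output (Theorem 4.6).

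### 4.2 Mathematical preliminaries

Shifting a density by $\gamma_i$ is the operator $e^{-\gamma_i\partial}$, which is nonlinear in $\gamma_i$. We use its linear part instead. For $s,h>0$, define

$$K_\gamma=\prod_{i=1}^n(1-\gamma_i\partial)\,(\phi_s*\mathrm{Lap}_{3h}),\qquad \int e^{\mathrm i\omega t}K_\gamma(t)\,dt=\frac{e^{-s^2\omega^2/2}\prod_j(1+\mathrm i\omega\gamma_j)}{1+9h^2\omega^2}. \tag{2}$$

For any score sequence and index set $I$, successive conditioning gives $\mathbb E\prod_{i\in I}\Gamma_i=\prod_{i\in I}\tau_i$. Hence

$$\mathbb E K_\Gamma=K_\tau. \tag{3}$$

The difficulty is that $K_\gamma$ can be negative. The next lemma shows that little smoothing is needed to prevent this.

**Lemma 4.1** (Positivity). *If $h\ge\|\gamma\|_3$ and $s^2\ge\|\gamma\|^2+4h^2$, then $K_\gamma$ is a strictly positive probability density. Its mean is $\gamma_+$ and its variance is $s^2-\|\gamma\|^2+18h^2$.*

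*Proof.* See Supplement B.1.

From now on, assume $Q\ge32B^2$ and set

$$h=(2BQ)^{1/3},\qquad s^2=Q+5h^2,\qquad\bar{\mathcal S}=\mathcal S(B,Q+h^2).$$

Then $B\le h/4$ and $h^2\le Q/2$. Every $\gamma\in\bar{\mathcal S}$ has $\|\gamma\|_3^3\le B(Q+h^2)\le h^3$, so Lemma 4.1 applies throughout $\bar{\mathcal S}$.

### 4.3 Framework

#### ① Removing the learner

If $\Gamma\in\mathcal S$, draw $T\sim K_\Gamma$. Otherwise, set $T=\bot$.

**Theorem 4.2** (Exact orthogonality). *The rule $\gamma\mapsto K_\gamma$ is unbiased and exactly orthogonal, with overhead*

$$23h^2\le37(BQ)^{2/3}.$$

*More generally, let $\Gamma$ be a score sequence with mean $\tau$ and $\beta:=P(\Gamma\notin\mathcal S)<1/2$. Then $\tau\in\bar{\mathcal S}$, and the law of $T$ is within total variation distance $2\beta$ of $K_\tau$.*

*Proof.* See Supplement B.2.1.

The exponent $2/3$ cannot be improved.

**Theorem 4.3** (Optimality). *There is an absolute constant $C_0$ such that, if $C_0B^2\le Q\le nB^2/2$, every exactly orthogonal rule satisfies*

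$$\operatorname{ov}(R)\ge0.4\,(BQ)^{2/3}.$$

*If the rule is unbiased, its variance at $\tau=0$ is already at least $Q+0.4(BQ)^{2/3}$.*

*Proof.* See Supplement B.2.2.

**Remark:** Some upper limit on $Q$ is needed, since rounding has no overhead at $Q=nB^2$. Access to more than the scores does not improve the exponent. In a fair-coin trial, the bound with $B=1$ also applies to rules that see all observations and predictions (Supplement B.2.2).

#### ② Privatizing the estimate and the budget

After Step ①, only the effects remain to be hidden. We release $U=T+Z$, where $Z\sim\mathrm{Lap}_b$ is independent and $b=\coth(\varepsilon/2)$. If $T=\bot$, then $U=\bot$. Write $G_\gamma=K_\gamma*\mathrm{Lap}_b$.

**Theorem 4.4** (Privacy without stability). *Take any two score sequences whose means lie in $[-1,1]^n$ and differ in at most one coordinate. Let $\beta,\beta'$ be their probabilities of leaving $\mathcal S$. Then, for all $E$,*

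$$P(U\in E)\le e^\varepsilon P'(U\in E)+2\beta+2e^\varepsilon\beta'.$$

*If the means are equal, $e^\varepsilon$ may be replaced by $1$. If $\beta=0$, then $\mathbb EU=\tau_+$ and*

$$\operatorname{Var}(U)=Q-\|\tau\|^2+23h^2+2\coth^2(\varepsilon/2). \tag{4}$$

*Proof.* See Supplement B.2.3.

The two sequences may come from entirely different learners. The last term of (4) is $8/\varepsilon^2+O(1)$ and does not involve the overlap $\eta$. It is what the Laplace mechanism would pay if every $\tau_i$ were observed directly.

A record could still reveal itself by spoiling the learner so badly that the budget is exceeded. We therefore choose a private budget that holds with high probability on *every* cohort.

A *strategy* $f=(\pi_f,\mu_f)$ maps covariates to assignment probabilities and predictions. Let $\Gamma_f(x,a,y)$ be its score (1), and define the loss

$$\ell_f(x,a,y)=2\pi_f(a\mid x)\,\Gamma_f(x,a,y)^2\in[0,2B].$$

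When $a$ is a fair coin, this is unbiased for the second moment of the score under $f$.

Enlarge the cohort to $m_0+N$ units, and set the first $m_0$ aside for training. Split the others into $m$ equal blocks, and draw one *pilot* unit uniformly from each. The remaining $n=N-m$ units form the main trial. Training and pilot units are assigned by fair coins. Let $\hat L(f)$ be the average pilot loss. We allow two versions.

- **(a) Any fixed class.** Take $m_0=0$. Let $\hat f$ be any minimizer of $\hat L$ over a class $\mathcal H$ whose losses have Rademacher complexity at most $\mathfrak r$ (Supplement A). Put $C=\hat L(\hat f)$ and $\Delta=2B/m$.
- **(b) Any black box.** Run an arbitrary algorithm separately on $J$ equal, disjoint folds of the training units to obtain $f_1,\dots,f_J$. Let $\hat f$ be one with the smallest $\hat L$. Put $C=J^{-1}\sum_k\hat L(f_k)$, $\Delta=2B/\min(J,m)$ and $\mathfrak r=2B\sqrt{2\log(J)/m}$.

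With $\beta=\delta/(2+2e^\varepsilon)$, $\Lambda=\log(3/\beta)$ and $\xi\sim\mathrm{Lap}_1$, set

$$Q=\max\Big\{32B^2,\ N\Big[C+\frac\Delta\varepsilon(\xi+\Lambda)+2\mathfrak r+B\sqrt{\tfrac{2\Lambda}m}\Big]+B^2\sqrt{\tfrac{N\Lambda}2}\Big\}. \tag{5}$$

Run the main trial with $\hat f$ and publish $(Q,U)$.

**Theorem 4.5** (Private trial). *In both versions, $P(\|\Gamma\|^2>Q)\le\beta$ on every cohort, and $(Q,U)$ is $(\varepsilon,\delta)$-DP.*

*Proof.* See Supplement B.2.4.

#### ③ Constructing CIs

Now let the units be i.i.d., with ATE $\theta$. For $t$ with $(t,\dots,t)\in\bar{\mathcal S}$, let $F_t$ be the distribution function of $G_{(t,\dots,t)}$. Define

$$\mathrm{CI}=\{t:\alpha/2\le F_t(U)\le1-\alpha/2\},$$

and let $\mathrm{CI}=[-1,1]$ if $U=\bot$. Let $\sigma_n^2$ be the variance that the learner offers without privacy: $\inf_{f\in\mathcal H}\operatorname{Var}(\Gamma_f)$ in (a), and $\mathbb E\operatorname{Var}(\Gamma_{f_1}\mid f_1)$ in (b). In each case, treatments follow the strategy in question.

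**Theorem 4.6** (Private CIs). *The set $\mathrm{CI}$ is an $(\varepsilon,\delta)$-DP interval, and at every sample size*

$$|P(\theta\in\mathrm{CI})-(1-\alpha)|\le\delta/2.$$

*Further, let $n\to\infty$ with $B,\theta,\alpha$ fixed and $\varepsilon\le1$. Suppose that*

$$m_0+m=o(n),\quad\mathfrak r\to0,\quad\delta\to0,\quad\Lambda\Delta/\varepsilon\to0,\quad\varepsilon\sqrt n\to\infty,\quad\sigma_n^2\to\sigma^2>0.$$

*Then $\sqrt n(U/n-\theta)\Rightarrow\mathcal N(0,\sigma^2)$, and the endpoints of $\mathrm{CI}$ are*

$$U/n\pm\Phi^{-1}(1-\alpha/2)\,\sigma/\sqrt n+o_P(n^{-1/2}).$$

*Proof.* See Supplement B.2.5.

**Remark:** For a fixed propensity and consistent outcome predictions, $\sigma^2$ is the efficiency bound of Hahn (1998). With $\delta=n^{-2}$, version (a) covers every finite class with $\log|\mathcal H|=o(n)$ at every $\varepsilon\gg n^{-1/2}$. The usable model complexity therefore does not shrink with $\varepsilon$.

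## 5 Comparison with baselines

**Baselines:** Two earlier techniques give privacy for every learner that respects a budget. Our comparison with them is analytical, and assumes $\varepsilon\le1$.

| Method | Variance of the released total |
|---|---|
| Round the scores to $\pm B$, then add noise | at least $nB^2-\lVert\tau\rVert^2$ |
| Hide the estimation error under noise (Tětek, 2022) | of order $Q/\varepsilon^2$ |
| InsulATE | $Q-\lVert\tau\rVert^2+O((BQ)^{2/3}+\varepsilon^{-2})$ |

**Public assignments:** One may ask whether the last row is attainable under conventional DP. It is not. Consider fair coins and $Q=nv$ with $128/n\le v\le1$. Let $\hat\theta$ be any randomized function of all covariates, predictions, assignments and outcomes.

**Theorem 5.1.** *Suppose that $(A_1,\dots,A_n,\hat\theta)$ is $(\varepsilon,\delta)$-indistinguishable for every learner and every two neighboring cohorts on which $\|\Gamma\|^2\le Q$ surely. Put $\zeta=e^\varepsilon-1+\sqrt{2\delta}$. Then there are a cohort with constant effect $\theta$ and a learner that respects the budget on it, such that*

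$$P\Big(|\hat\theta-\theta|\ge\frac1{4\pi\sqrt n\,(1+2\zeta/\sqrt v)}\Big)\ge\frac14.$$

*All predictions used in the proof are within $\sqrt v/2$ of the potential outcomes.*

*Proof.* See Supplement B.2.6.

Conventional DP for all learners implies the hypothesis. For $\delta\le\varepsilon^2\le1$, the error is thus at least of order $\min\{1,\sqrt v/\varepsilon\}/\sqrt n$. On the same learners and cohorts, InsulATE is $(\varepsilon,0)$-indistinguishable and has root mean squared error at most $(1+o(1))\sqrt{v/n}$ whenever $nv\varepsilon^2\to\infty$. For $v=n^{-1/4}$ and $\varepsilon=n^{-1/8}$, the two rates are $n^{-1/2}$ and $n^{-5/8}$.

**Extension to observational data:** Supplement C treats scores with small conditional biases. This covers estimated propensities and attackers who know a limited number of complete records.

## 6 Discussion

**Impact and limitations:** Theorems 4.2 and 4.3 concern arbitrary score sequences, so they also apply to importance sampling and to sequential survey sampling with learned control variates. Three limitations remain.

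1. The privacy results need confidential assignments, and the fitted model must not be published.
2. Precision is set by the budget. A learner that does better than its budget brings no further gain.
3. The upper constant is large. The overhead $23h^2$ falls below $Q$ only when $Q/B^2$ exceeds about $5\cdot10^4$, and the optimal constant is open. We report no experiments and assume exact sampling from (2).

**Conclusion:** A learner can be removed from the entire distribution of a treatment effect estimator. The necessary and sufficient price is a variance of order $(BQ)^{2/3}$, which pays for concealing the skewness of the scores. Once it is paid, a private bound on the learner's risk takes the place of a private learner.

## References

Bassily, R., Groce, A., Katz, J., and Smith, A. (2013). Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. *FOCS*.

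Blocki, J., Grigorescu, E., Mukherjee, T., and Zhou, S. (2022). How to make your approximation algorithm private. arXiv:2210.03831.

Bonnéry, D., and Jamme, J. (2025). Differential privacy and survey sampling. arXiv:2506.14620.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Dwork, C., and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*. Now Publishers.

Feigenbaum, J., Ishai, Y., Malkin, T., Nissim, K., Strauss, M., and Wright, R. (2006). Secure multiparty computation of approximations. *ACM Transactions on Algorithms* 2.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Indyk, P., and Woodruff, D. (2006). Polylogarithmic private approximations and efficient matching. *TCC*.

*Leave-One-Out Testing by Betting*. arXiv:2612.40567.

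Lebeda, C. J., Even, M., Bellet, A., and Josse, J. (2025). Model agnostic differentially private causal inference. arXiv:2505.19589.

Lee, S. K., Gresele, L., Park, M., and Muandet, K. (2019). Privacy-preserving causal inference via inverse probability weighting. arXiv:1905.12592.

Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Martinez-Taboada, D., and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.

Romano, J. P., and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* 28.

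Schröder, M., Hartenstein, J., and Feuerriegel, S. (2025). PrivATE: Differentially private confidence intervals for average treatment effects. arXiv:2505.21641.

Tětek, J. (2022). Additive noise mechanisms for making randomized approximation algorithms differentially private. arXiv:2211.03695.

Zhou, Y., Wang, Z., Qiao, X., and Li, D. (2026). Differentially private adaptive Neyman allocation for sequential experiments. arXiv:2612.46313.

## A Background

We use three standard facts (Dwork and Roth, 2014; Boucheron et al., 2013). Suprema over $\mathcal H$ are assumed measurable, and the minimum in version (a) is assumed attained.

**(F1)** If $|c-c'|\le\Delta$ and $\xi\sim\mathrm{Lap}_1$, then $c+\Delta\xi/\varepsilon$ and $c'+\Delta\xi/\varepsilon$ are $(\varepsilon,0)$-indistinguishable. Mixing over shared randomness and post-processing preserve indistinguishability.

**(F2)** A sum of $n$ independent $[0,c]$-valued variables exceeds its mean by more than $c\sqrt{n\Lambda/2}$ with probability at most $e^{-\Lambda}$.

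**(F3)** The Rademacher complexity of a class of $[0,c]$-valued functions $\ell_f$ is

$$\sup_{z_1,\dots,z_m}\mathbb E\sup_f\frac1m\sum_i\chi_i\ell_f(z_i),$$

where the $\chi_i$ are independent uniform signs. For $J$ functions it is at most $c\sqrt{2\log(J)/m}$. Suppose it is at most $\mathfrak r$, and let $\hat L(f)$ average $\ell_f$ over $m$ independent, not necessarily identically distributed, observations. Then each of $\sup_f\pm(\hat L(f)-\mathbb E\hat L(f))$ exceeds $2\mathfrak r+c\sqrt{\Lambda/(2m)}$ with probability at most $e^{-\Lambda}$.

## B Proofs

### B.1 Proof of the supporting lemma

The total mass, mean and variance follow by expanding (2) at $\omega=0$. It remains to prove positivity.

*Reductions.* Rescale so that $h=1$. Then $\sum_i|\gamma_i|^3\le1$ and $|\gamma_i|\le1$. Increasing $s$ convolves $K_\gamma$ with a Gaussian, so we may assume $s^2=\|\gamma\|^2+4$. Since $K_{-\gamma}(-t)=K_\gamma(t)$, it suffices to consider $t\ge\gamma_+$.

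*Tilting.* Let $k=\prod_i(1-\gamma_i\partial)\phi_s$, a polynomial times a Gaussian. Integration by parts gives

$$M(z):=\int e^{zu}k(u)\,du=e^{s^2z^2/2}\prod_i(1+z\gamma_i).$$

Put $\lambda=1/3$, so that $M(\lambda)>0$. Define $\tilde k(u)=e^{\lambda u}k(u)/M(\lambda)$ and $\tilde F(x)=\int_{-\infty}^x\tilde k$. The identity

$$e^{-\lambda|t-u|}=e^{\lambda(u-t)}\int_t^\infty\mathbf 1\{u\le x\}\,2\lambda e^{-2\lambda(x-t)}dx$$

yields

$$K_\gamma(t)=\lambda^2e^{-\lambda t}M(\lambda)\int_t^\infty\tilde F(x)e^{-2\lambda(x-t)}dx.$$

It is therefore enough to show that $\tilde F(x)>0$ for all $x\ge\gamma_+$.

*Gaussian comparison.* Define

$$g_j=\frac{\gamma_j}{1+\lambda\gamma_j},\quad\bar u=s^2\lambda+g_+,\quad\rho^2=s^2-\|g\|^2,\quad\psi(y)=\log(1+\mathrm iy)-\mathrm iy-\frac{y^2}2.$$

The Fourier transform of $\tilde k$ is

$$\frac{M(\lambda+\mathrm i\omega)}{M(\lambda)}=\exp\Big(\mathrm i\omega\bar u-\frac{\rho^2\omega^2}2+\sum_j\psi(\omega g_j)\Big).$$

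We need three bounds.

- Since $|g_j|\le\frac32|\gamma_j|$, we have $\sum_j|g_j|^3\le27/8$.
- Convexity gives $(1-y/3)^{-2}-1\le5y/4$ on $[0,1]$. Hence $g_j^2-\gamma_j^2\le\frac54|\gamma_j|^3$, and $\rho^2\ge11/4$.
- Since $g_j=\gamma_j-\lambda\gamma_j^2+\lambda^2\gamma_j^3/(1+\lambda\gamma_j)$, we have $\bar u-\gamma_+\le\frac43+\frac16=\frac32<\rho$.

For real $y$, $\operatorname{Re}\psi(y)\le0$ and $\psi'(y)=-\mathrm iy^2/(1+\mathrm iy)$, so $|\psi(y)|\le|y|^3/3$. Also, $|e^z-1|\le|z|$ when $\operatorname{Re}z\le0$. Fourier inversion now gives

$$\Big|\tilde F(x)-\Phi\Big(\frac{x-\bar u}\rho\Big)\Big|\le\frac{\sum_j|g_j|^3}{6\pi}\int\omega^2e^{-\rho^2\omega^2/2}d\omega=\frac{\sum_j|g_j|^3}{3\sqrt{2\pi}\,\rho^3}<0.1.$$

For $x\ge\gamma_+$, it follows that $\tilde F(x)>\Phi(-1)-0.1>0$. ∎

### B.2 Proofs of the main theorems

#### B.2.1 Proof of Theorem 4.2

The first statement follows from (3) and Lemma 4.1. For the second, we stop the sequence before it leaves $\bar{\mathcal S}$.

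For $0\le i\le n$, let $V_i=\sum_{j\le i}\Gamma_j^2+\sum_{j>i}\tau_j^2$. Put $x=h^2-B^2$. Let $\nu$ be the first $i$ with $V_i>Q+x$, or $\infty$ if there is none. We claim that

$$P(\Gamma\in\mathcal S\mid\mathcal F_i)\le1/2\quad\text{on }\{\nu=i\}. \tag{6}$$

On this event, put $a=\sum_{j>i}\tau_j^2$ and $y=V_i-Q>x$, so that $a\le Q+y$. The event $\Gamma\in\mathcal S$ requires $\sum_{j>i}\Gamma_j^2\le a-y$. For $0\le u\le B^{-2}$, we have $e^{-u\Gamma_j^2}\le1-(u-u^2B^2/2)\Gamma_j^2$. Since $\mathbb E[\Gamma_j^2\mid\mathcal F_{j-1}]\ge\tau_j^2$,

$$\mathbb E[e^{-u\Gamma_j^2}\mid\mathcal F_{j-1}]\le\exp\{-(u-u^2B^2/2)\tau_j^2\}.$$

Take $u=y/(B^2(Q+y))$. Markov's inequality bounds the probability in (6) by

$$e^{-uy+u^2B^2a/2}\le\exp\Big(-\frac{y^2}{2B^2(Q+y)}\Big)\le\exp\Big(-\frac{x^2}{2B^2(Q+x)}\Big).$$

Here $x\ge15h^2/16$ and $B^2(Q+x)\le\frac32B^2Q\le3h^4/16$. The bound is thus at most $e^{-2}$, which proves (6).

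The event $\{\nu=0\}$ is deterministic, and (6) excludes it when $\beta<1/2$. Hence $\tau\in\bar{\mathcal S}$. Also by (6),

$$P(\nu<\infty,\ \Gamma\in\mathcal S)\le P(\nu<\infty,\ \Gamma\notin\mathcal S)\le\beta.$$

Let $\tilde\Gamma_i=\Gamma_i$ for $i\le\nu$, and $\tilde\Gamma_i=\tau_i$ otherwise. Since $\{i\le\nu\}\in\mathcal F_{i-1}$, this is a score sequence with mean $\tau$. It satisfies

$$\|\tilde\Gamma\|^2=V_{\min(\nu,n)}\le Q+x+B^2=Q+h^2.$$

We may therefore draw $\tilde T\sim K_{\tilde\Gamma}$, and its law is $K_\tau$ by (3). Couple the draws so that $T=\tilde T$ on $\{\nu=\infty,\ \Gamma\in\mathcal S\}$. This event has probability at least $1-2\beta$. ∎

#### B.2.2 Proof of Theorem 4.3

Rescale so that $B=1$. All limits are as $Q\to\infty$, uniformly in $n\ge2Q$ and in $R$.

*Step 1: the rule is a polynomial.* Fix $\omega$ and let $p(\gamma)=\int e^{-\mathrm i\omega t}R(dt\mid\gamma)$. Exact orthogonality, applied to sequences with a single random coordinate, shows that $p$ is affine in each coordinate on $\mathcal S$.

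On any box, such a function is a multi-affine polynomial, by interpolation from the vertices. The set $\mathcal S$ contains a small cube around $0$. For each $\gamma\in\mathcal S$, it also contains the box $\prod_i[-|\gamma_i|,|\gamma_i|]$. The polynomials of the cube and of this box agree on a relatively open part of the box, and hence at $\gamma$. So $p$ is the restriction of a single multi-affine polynomial, which we also call $p$.

*Step 2: two sequences of opposite skewness.* Put $x=Q^{3/5}$, $v=(Q-x-1)/n\le1/2$ and $M_i=\sum_{j\le i}(\Gamma_j^2-v)$. Generate $\Gamma$ as follows.

- If $M_{i-1}\le x$, let $\Gamma_i=1$ with probability $v/(1+v)$, and $\Gamma_i=-v$ otherwise.
- If $M_{i-1}>x$, let $\Gamma_i=\pm\sqrt v$ with equal probabilities.

In both cases, the conditional mean is $0$ and the conditional variance is $v$. In the first, the conditional third moment is $\kappa=v(1-v)$. The second leaves $M_i$ unchanged, so $M_n\le x+1$ and $\Gamma\in\mathcal S$ surely. Since $\mathbb EM_n^2\le nv\le Q$, the second case is ever used with probability at most $Q/x^2\to0$. The other sequence is $\Gamma'=-\Gamma$.

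*Step 3: a shared identity.* We have

$$\mathbb E[1+\mathrm i\omega\Gamma_j\mid\mathcal F_{j-1}]=1,\qquad\mathbb E[(1+\mathrm i\omega\Gamma_j)\Gamma_j\mid\mathcal F_{j-1}]=\mathrm i\omega v.$$

Applying these to each monomial of $p$ gives

$$\mathbb E\Big[p(\Gamma)\prod_j(1+\mathrm i\omega\Gamma_j)\Big]=p(\mathrm i\omega v,\dots,\mathrm i\omega v). \tag{7}$$

The same identity holds for $\Gamma'$.

Choose $\omega>0$ with $n\kappa\omega^3/3=\pi/2$, so that $\omega\asymp Q^{-1/3}$. Define

$$W=e^{-\mathrm i\omega\Gamma_+-\omega^2nv/2}\prod_j(1+\mathrm i\omega\Gamma_j)=\exp\Big(\frac{\omega^2M_n}2-\frac{\mathrm i\omega^3}3\sum_j\Gamma_j^3+O(\omega^4Q)\Big).$$

The martingale part of $\sum_j\Gamma_j^3$ has variance at most $Q$. By Step 2, both $M_n$ and $\sum_j\Gamma_j^3-n\kappa$ are therefore $O_P(\sqrt Q)$. Hence $W\to-\mathrm i$ in probability. Since $|W|\le e^{\omega^2(x+1)/2}\to1$, the convergence also holds in $L^1$. The corresponding variable for $\Gamma'$ is $\overline W\to\mathrm i$.

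*Step 4: conclusion.* Let $T,T'$ be the outputs of the rule, and put $D=\Gamma_+-T$ and $D'=\Gamma'_+-T'$. By (7), $\mathbb E[We^{\mathrm i\omega D}]=\mathbb E[\overline We^{\mathrm i\omega D'}]$. Consequently,

$$\mathbb Ee^{\mathrm i\omega D}+\mathbb Ee^{\mathrm i\omega D'}\to0.$$

Take real parts and use $\cos y\ge1-y^2/2$. Since $n\kappa\ge(1-o(1))Q/2$,

$$\max\{\mathbb ED^2,\mathbb ED'^2\}\ge\frac{2-o(1)}{\omega^2}\ge(2-o(1))\Big(\frac Q{3\pi}\Big)^{2/3}.$$

Here $2(3\pi)^{-2/3}>0.44$. By the definition of the overhead, both second moments are at most

$$\operatorname{ov}(R)+Q-nv=\operatorname{ov}(R)+o(Q^{2/3}).$$

This proves the first claim. If $R$ is unbiased, then $T$ and $T'$ both have law $R(\cdot\mid0)$, whose variance equals $nv+\mathbb ED^2=nv+\mathbb ED'^2$. This proves the second. ∎

*Rules that see the whole trial.* Consider any rule for a fair-coin trial whose output law $R(\cdot\mid\tau)$ depends only on $\tau$ whenever the budget holds surely. Let all predictions equal $1/2$. A unit with $y(1)=(1+a)/2$ and $y(0)=(1-a')/2$ has score $a$ if treated, score $a'$ otherwise, and effect $(a+a')/2$. Taking $a=a'$ for every unit defines $R$ on $\mathcal S(1,Q)$.

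Now vary one unit. The output law is a function of $a$ plus a function of $a'$. Adding the laws for $(a,a')$ and $(a',a)$ shows that $R$ is midpoint affine in that coordinate. Being bounded, it is affine. Steps 1–4 then apply.

#### B.2.3 Proof of Theorem 4.4

Fix a coordinate $j$ and $\gamma\in\bar{\mathcal S}$. Let $\gamma^0\in\bar{\mathcal S}$ be $\gamma$ with that coordinate set to zero. Almost everywhere,

$$(1-\gamma_j\partial)\mathrm{Lap}_b(t)=(1+\gamma_j\operatorname{sign}(t)/b)\,\mathrm{Lap}_b(t).$$

Therefore

$$G_\gamma=(1+\gamma_j/b)H^++(1-\gamma_j/b)H^-,\qquad H^\pm=K_{\gamma^0}*(\mathrm{Lap}_b\mathbf 1_{\{\pm t>0\}}). \tag{8}$$

The functions $H^\pm$ are positive and do not depend on $\gamma_j$.

The claimed inequality is trivial if $\beta$ or $\beta'$ is at least $1/2$. Otherwise, Theorem 4.2 places the two output laws within $2\beta$ of $G_\tau$ and within $2\beta'$ of $G_{\tau'}$. By (8),

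$$G_\tau/G_{\tau'}\le(b+1)/(b-1)=e^\varepsilon,$$

and the ratio is $1$ if $\tau=\tau'$. This gives both inequalities. The moments follow from Lemma 4.1. ∎

#### B.2.4 Proof of Theorem 4.5

*The budget holds.* Fix the cohort, and condition on the training stage. Let $L(f)$ be the average, over the $N$ other units, of

$$\sum_a\pi_f(a\mid x_i)\,\Gamma_f(x_i,a,y_i(a))^2.$$

The pilot records are independent, and $\mathbb E\hat L(f)=L(f)$. Given the pilot, the main scores are independent, and their second moments sum to at most $NL(\hat f)$. Each of the following fails with probability at most $\beta/3$:

- $L(\hat f)\le\hat L(\hat f)+2\mathfrak r+B\sqrt{2\Lambda/m}$, by (F3);
- $\|\Gamma\|^2\le NL(\hat f)+B^2\sqrt{N\Lambda/2}$, by (F2);
- $\xi\ge-\Lambda$.

Since $\hat L(\hat f)\le C$, together they imply $\|\Gamma\|^2\le Q$.

*Privacy.* Take two neighboring cohorts. Condition on the pilot indices, whose law does not depend on the cohort. Let $w,w'$ be the two laws of $Q$. Given $Q=q$, the main scores form score sequences, with probabilities $\beta_q,\beta'_q$ of exceeding the budget. Let $P_q,P'_q$ be the conditional probabilities of a given event for $(Q,U)$.

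If the changed unit is in the main trial, then $w=w'$. Theorem 4.4 gives $P_q-2\beta_q\le e^\varepsilon(P'_q+2\beta'_q)$.

Otherwise, the effects in the main trial are equal, so $P_q-2\beta_q\le P'_q+2\beta'_q$. With all coins and seeds shared, $C$ changes by at most $\Delta$. Hence $w\le e^\varepsilon w'$ by (F1).

In both cases,

$$\int(P_q-2\beta_q)\,dw\le e^\varepsilon\int(P'_q+2\beta'_q)\,dw'.$$

Averaging over the pilot indices gives an additive term of at most $2\beta+2e^\varepsilon\beta=\delta$. ∎

#### B.2.5 Proof of Theorem 4.6

*Finite samples.* Privacy follows by post-processing. Since $F_t=(1-t\partial)^nF_0$,

$$\frac d{dt}F_t(u)=-n\,G_{(t,\dots,t,0)}(u)<0.$$

So $\mathrm{CI}$ is an interval, possibly empty.

The main units are i.i.d. and independent of the earlier stages. Given $Q=q$, their scores thus form a score sequence with mean $(\theta,\dots,\theta)$. Under $G_{(\theta,\dots,\theta)}$, the variable $F_\theta(U)$ is uniform. By Theorem 4.2, the conditional coverage is within $2\beta_q$ of $1-\alpha$, a bound that is trivial if $\beta_q\ge1/2$. Averaging gives an error of at most $2\beta\le\delta/2$.

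*Asymptotics.* The assumptions imply $\Lambda\to\infty$ and $\Lambda/m\to0$, and also $J\to\infty$ in version (b). We have $\mathbb E\ell_f=\theta^2+\operatorname{Var}(\Gamma_f)$. By (F3), together with the law of large numbers over folds in (b), $C\to\theta^2+\sigma^2$ in probability. By (5), $Q/n$ has the same limit.

Take deterministic sequences with $Q/n\to\theta^2+\sigma^2$ and $t\to\theta$. Then $(t,\dots,t)\in\bar{\mathcal S}$ eventually. After centering at $nt$ and dividing by $\sqrt n$, the law $G_{(t,\dots,t)}$ has characteristic function

$$\frac{e^{-\mathrm i\omega t\sqrt n}(1+\mathrm i\omega t/\sqrt n)^n\,e^{-s^2\omega^2/(2n)}}{(1+9h^2\omega^2/n)(1+b^2\omega^2/n)}\longrightarrow e^{-\sigma^2\omega^2/2}.$$

The distribution functions therefore converge uniformly. By passing to subsequences, this also holds in probability when $Q/n$ and $t$ converge in probability.

Taking $t=\theta$ and applying Theorem 4.2 gives the normal limit of $U$. Taking $t=U/n+y/\sqrt n$ then gives $F_t(U)\to\Phi(-y/\sigma)$ in probability for each $y$. Monotonicity in $t$ yields the endpoints. ∎

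#### B.2.6 Proof of Theorem 5.1

*Construction.* The density $w^{-1}\cos^2(\pi u/(2w))$ on $[-w,w]$ is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2/w^2$. Let $p$ be this density with $w=1/4$, shifted to $[1/4,3/4]$. Let $q$ be the one with $w=\sqrt v/4$. Draw $c_i\sim p$ and $\xi_i\sim q$, all independently.

For $0\le\theta\le\sqrt v/2$, put $y_i(a)=c_i+\theta(a-1/2)$. Let $x_1=1$, and let all other covariates be $0$. The learner has $c$ and $\xi$ built in. It predicts $\hat\mu_i=c_i+\xi_i$ in both arms if $x_1=1$, and $\hat\mu_i=c_i$ if $x_1=0$. On the cohort and on its neighbor with $x_1=0$, all predictions are within $\sqrt v/2$ of the potential outcomes. Hence $|\Gamma_i|\le\sqrt v$, and the budget holds on both.

*Using privacy.* Fix a set $E$. Let $g$ and $g_0$ be the probabilities that $\hat\theta\in E$, given all inputs, on the cohort and on its neighbor. For fixed $c,\xi,\theta$, apply the hypothesis to the event that $\hat\theta\in E$ and the assignments satisfy $g>e^\varepsilon g_0$. This gives $\mathbb E\max\{g-e^\varepsilon g_0,0\}\le\delta$. The same holds with $g$ and $g_0$ exchanged.

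Thus $|g-g_0|$ is at most $e^\varepsilon-1$ plus a $[0,1]$-valued variable of mean at most $2\delta$. It follows that $\|g-g_0\|_{L^2}\le\zeta$.

*Differentiating in $\theta$.* Put $\chi_i=2A_i-1$. When $x_1=1$, the inputs $(A,Y,\hat\mu)$ have density

$$2^{-n}\prod_ip(Y_i-\theta\chi_i/2)\,q(\hat\mu_i-Y_i+\theta\chi_i/2).$$

Its logarithmic derivative in $\theta$ is $S_1+S_2$, where

$$S_1=-\tfrac12\sum_i\chi_i\frac{p'}p(c_i),\qquad S_2=\tfrac12\sum_i\chi_i\frac{q'}q(\xi_i).$$

These have mean zero and $L^2$ norms $2\pi\sqrt n$ and $2\pi\sqrt{n/v}$. Moreover, $\mathbb E[S_2\mid A,c]=0$, and $g_0$ depends only on $(A,c,\theta)$. Therefore

$$\Big|\frac d{d\theta}P_\theta(\hat\theta\in E)\Big|=\big|\mathbb E[(g-\tfrac12)S_1]+\mathbb E[(g-g_0)S_2]\big|\le\pi\sqrt n\Big(1+\frac{2\zeta}{\sqrt v}\Big)=:\frac1{2\theta_1}.$$

Here $\theta_1\le\sqrt v/2$. With $E=[\theta_1/2,\infty)$, we obtain

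$$P_0(\hat\theta\in E)+P_{\theta_1}(\hat\theta\notin E)\ge1/2.$$

For one $\theta\in\{0,\theta_1\}$, the error is therefore at least $\theta_1/2$ with probability at least $1/4$. This probability is an average over $(c,\xi)$, so the bound holds for some fixed $(c,\xi)$. ∎

## C Extension to observational data

Let $\Gamma$ be adapted, with $\mathbb E[\Gamma_i\mid\mathcal F_{i-1}]=\tau_i+d_i$. Here $\tau\in[-1,1]^n$ is deterministic, while the biases $d_i$ may be random. Choose $B$ to bound both $|\Gamma_i|$ and $|\Gamma_i-d_i|$.

**Theorem C.1.** *Take two such sequences whose vectors $\tau$ differ in at most one coordinate. Suppose that each satisfies $\|d\|_1\le\bar d$ and $\|\Gamma\|\le\sqrt Q-\bar d$ with probability at least $1-\beta$. If $b=B+(2\bar d+2)/\varepsilon$, then the two outputs $U$ are $(\varepsilon,6e^\varepsilon\beta)$-indistinguishable.*

*Proof.* We may assume $\beta<1/2$. By (8), each partial derivative of $\gamma\mapsto\log G_\gamma(t)$ is at most $1/(b-B)$ in absolute value on the convex set $\bar{\mathcal S}$.

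The vector $\Gamma-d$ is a score sequence with mean $\tau$. On the stated event, both $\Gamma$ and $\Gamma-d$ lie in $\mathcal S$. There, $G_\Gamma$ and $G_{\Gamma-d}$ are within a factor $c=e^{\bar d/(b-B)}$ of each other. Applying Theorem 4.2 to $\Gamma-d$ and its counterpart gives

$$P(U\in E)\le c\,(G_\tau(E)+2\beta)+\beta,\qquad G_{\tau'}(E)\le c\,P'(U\in E)+3\beta.$$

Finally, $G_\tau\le e^{2/(b-B)}G_{\tau'}$ and $c^2e^{2/(b-B)}=e^\varepsilon$. Combining these inequalities proves the claim. ∎

To apply this, fix all covariates and the complete records of $k$ people, including the target. For these people, set $\tau_i=0$. Let the other treatments and outcomes be drawn independently from a model with propensity $\pi_0$ and regression $\mu_0$, and be unknown to the attacker. This is a distributional notion of privacy in the spirit of Bassily et al. (2013).

Fit the nuisances for unit $i$ on the earlier records. For the other people, set $\tau_i=\mu_0(x_i,1)-\mu_0(x_i,0)$. Taking conditional expectations in (1) gives

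$$\|d\|_1\le\frac k\eta+\frac1\eta\sum_i\sum_a|\hat\pi_i(a)-\pi_0(a\mid x_i)|\,|\hat\mu_i(a)-\mu_0(x_i,a)|,$$

and $B=3/\eta$ suffices. Suppose that $k=o(\sqrt n)$. Suppose also that, under both values of the target's record, the budget condition and a known $o(\sqrt n)$ bound on the double sum hold with probability at least $1-\beta$. Then $b^2=o(n)$ for fixed $\varepsilon$, so the added noise is negligible to first order.

The usual product-rate condition thus does yield privacy without privatizing the nuisances, as Schröder et al. (2025) propose. The conclusion holds against this weaker attacker, and only as long as the rate and budget assumptions are true.
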